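# On Lifted Least Squares Methods for High-dimensional M-Estimation with Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast estimators for low-rank matrix regression, such as iterative hard thresholding and nuclear norm minimization, need a number of samples that grows with the condition number of the design. When nothing is assumed about conditioning, two options are known for a $d\times d$ matrix of rank $r$. One can ignore the rank and use $d^2$ samples, or use $rd$ samples and time exponential in $rd$. We fill in the range between them. For every $t\le rd$, an estimator computable in time $d^{O(t)}$ has mean squared prediction error $O(\sigma^2r^2d^2/(tn))$ on every design. For Gaussian covariates with arbitrary unknown covariance, the same bound holds out of sample from $\tilde O(r^2d^2/t)$ samples. At constant rank, $\tilde O(d^{2-\delta})$ samples therefore suffice in time $\exp(\tilde O(d^\delta))$, whatever the condition number. We prove a matching lower bound for low-degree polynomials. The upper bounds follow from a general principle: the Hilbert function of a structure bounds its time–sample tradeoff under all designs. This principle also covers tensors, polynomially parametrized models, and distribution-free M-estimation with convex Lipschitz losses.

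## 1 Introduction

Structure makes estimation possible when parameters outnumber observations. A $d\times d$ matrix of rank $r$ has about $rd$ degrees of freedom, and rank-constrained least squares has prediction error of order $\sigma^2rd/n$. This rate needs no assumption on how the covariates are correlated. However, the known algorithms for computing the estimator on a general design take time exponential in $rd$.

Efficient methods rely on restricted strong convexity and smoothness (RSC/RSS). Convex relaxations were analyzed under such conditions in [2]. Jain, Tewari and Kar [1] showed that iterative hard thresholding (IHT) tolerates any restricted condition number $\kappa$ if the sparsity or rank of its iterates is enlarged by a factor $O(\kappa^2)$. Their motivation was that covariates in statistical problems can be arbitrarily correlated. They closed by asking for a unified analysis of more general structures.

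The enlargement factor has since been reduced to $O(\kappa)$ [3, 4]. For sparse vectors this exponent is optimal under the Small-Set Expansion Hypothesis [5].

### 1.1 Insufficiency of RSC based Guarantees for Correlated Designs

These results allow any condition number, but they pay for it in samples. For a Gaussian design, the best of the resulting bounds for matrix regression require $n\gtrsim\kappa rd$. Once $\kappa\ge d/r$, this is no better than the $d^2$ samples of ordinary least squares. One nearly collinear pair of covariates is enough to make $\kappa$ that large.

For sparse vectors, there are algorithms that tolerate a few outlying eigenvalues or improve polynomially on exhaustive search [6], and algorithms for random supports [7]. For noisy low-rank regression with an arbitrary design, we know of no earlier method that uses $d^{2-\Omega(1)}$ samples and time $\exp(d^{1-\Omega(1)})$, even at rank one.

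### 1.2 Overview of Results

We relax the constraint by lifting it to polynomials of degree $2t$. The cost of this relaxation is governed by a number $D$ that depends only on the *Hilbert function* of the structure. This function counts the linearly independent low-degree polynomials on the structure. A linear map can ruin restricted eigenvalues, but it cannot increase a Hilbert function. For this reason the design does not appear in our bounds.

- **Every fixed design** (Theorem 1). The mean squared prediction error is $O(\sigma^2D/n)$, with an oracle inequality for misspecified models.
- **Every Gaussian design** (Theorem 2). The same error bound holds out of sample from $\tilde O(D)$ samples. The covariance is unknown and may be singular.
- **Every distribution** (Theorem 3). For convex Lipschitz losses, the excess risk over any structured predictor with bounded predictions is $O(\sqrt{D/n})$.
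- **Optimality** (Theorem 4). For rank-$r$ matrices $D=O(r^2d^2/t)$. Polynomials of degree $t=o(rd)$ cannot even detect the signal from $o(\min\{d^2,r^2d^2/t\})$ samples.

For rank $r$ and a Gaussian design, the comparison is as follows.

| Method | Samples | Time |
|---|---|---|
| Ordinary least squares | $d^2$ | polynomial |
| Best RSC based bounds | $\kappa rd$ | polynomial |
| Rank-constrained least squares | $rd$ | $\exp(\tilde O(rd))$ |
| This paper, $t\le rd$ | $(r^2d^2/t)\log(erd/t)$ | $d^{O(t)}$ |

Several earlier ideas enter our work. The estimator belongs to the moment and sum-of-squares hierarchy [8, 9]. Using such hierarchies to trade time for samples was proposed in [10, 11]. Subexponential tradeoffs are known for random tensors and for random and semirandom constraint satisfaction [12, 13, 14]. There the unknown has a prescribed norm and the measurements are tensor entries. Barvinok [15] used the dimension of a span of tensor powers to bound suprema over orbits.

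The noiseless algebraic counterpart of Theorem 2 is the Eakin–Sathaye theorem [16], which controls generic linear sections through the Hilbert function. Related linearization algorithms for exact, generic systems appear in [17, 18, 19]. Our contribution is a quantitative version that withstands noise uniformly over all designs. Our lower bound adapts the negative-spike construction used for sparse regression in [20, 21].

### 1.3 Organization of the Paper

Section 2 defines the complexity measure and the relaxation. Section 3 presents the estimator and analyzes it for fixed designs. Section 4 treats random designs and general losses. Section 5 gives the lower bound, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Problem Setup and Notations

**Structured Estimation.** A structure is a nonempty set $\mathcal S\subseteq\mathbb R^p$. The data are a design $X=[X_1,\dots,X_n]^T\in\mathbb R^{n\times p}$ and responses $Y\in\mathbb R^n$. We want to predict as well as a parameter $\theta^*\in\mathcal S$. The estimate need not lie in $\mathcal S$.

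We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a linear map, and set $\|v\|_\Sigma^2=v^T\Sigma v$. Matrix and tensor parameters are viewed as vectors. Throughout, $t\ge2$ is an even integer.

**Definition 1 (Degree-$t$ Dimension).** Let $H(j)$ be the dimension of the space of functions on $\mathcal S$ given by polynomials of degree at most $j$. We say that $\mathcal S$ has degree-$t$ dimension at most $D$ if
$$H(a)\,H(t-a)\le (D/t)^t\qquad\text{for all }0\le a\le t.$$

In particular, $D\ge t$ and $H(t)\le(D/t)^t$. From now on $D$ denotes such a bound.

**The Lifted Feasible Set.** We use polynomials in $\theta\in\mathbb R^p$ and one slack variable $s\in\mathbb R$.

**Definition 2 (Pseudo-expectation).** The set $\mathcal M_t$ consists of the linear functionals $\tilde{\mathbb E}$ on polynomials of degree at most $2t$ such that

- $\tilde{\mathbb E}1=1$;
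- $\tilde{\mathbb E}h^2\ge0$ whenever $\deg h\le t$;
- $\tilde{\mathbb E}h=0$ whenever $h$ vanishes on $\mathcal S\times\mathbb R$.

This is the feasible set of a semidefinite program of size $p^{O(t)}$. It contains evaluation at every point of $\mathcal S\times\mathbb R$. For a polynomial $a$ of degree at most two and a vector-valued affine map $x=x(\theta)$, put
$$|a|_t=(\tilde{\mathbb E}a^t)^{1/t},\qquad \nu(x)=(\tilde{\mathbb E}\|x\|^{2t})^{1/(2t)}.$$
These quantities obey the usual rules for moments.

**Lemma 1.** *Let $\tilde{\mathbb E}\in\mathcal M_t$, let $a,b$ have degree at most two, and let $x,x'$ be affine.*

1. *$|a+b|_t\le|a|_t+|b|_t$ and $|\tilde{\mathbb E}a|\le|a|_t$.*
2. *If $a$ and $b$ are sums of squares, then $|a|_t\le|a+b|_t$.*
3. *$\nu(x+x')\le\nu(x)+\nu(x')$, and $\nu(Ax)\le\|A\|\nu(x)$ for every matrix $A$.*
4. *$\|\tilde{\mathbb E}x\|^2\le\tilde{\mathbb E}\|x\|^2\le\nu(x)^2$. If $x$ is scalar, then $|x|_t\le\nu(x)$.*

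These facts are standard. Appendix A includes a proof.

## 3 Lifted Least Squares Method

The error of least squares is controlled by how well the model can correlate with noise. Our key lemma bounds this correlation over the entire lifted set, after an arbitrary affine map.

For an affine map $x:\mathbb R^p\to\mathbb R^m$, define
$$E_j(x)=\operatorname{span}\{x(\theta)^{\otimes j}:\theta\in\mathcal S\}.$$
The map sending $w\in E_j(x)$ to the function $\langle w,x(\cdot)^{\otimes j}\rangle$ on $\mathcal S$ is injective. Hence
$$\dim E_j(x)\le H(j)\qquad\text{for every affine }x.\tag{1}$$

**Lemma 2.** *Fix an affine map $x:\mathbb R^p\to\mathbb R^m$. For $g\in\mathbb R^m$, let $\Lambda(g)$ be the least nonnegative number such that*
$$\nu(\langle g,x\rangle)\le\Lambda(g)\,\nu(x)\qquad\text{for all }\tilde{\mathbb E}\in\mathcal M_t .$$
*If $g\sim\mathcal N(0,I_m)$, then $\mathbb E\Lambda(g)\le\sqrt{2D}$. Moreover, $\Lambda(g)\le2\sqrt{2D}$ with probability at least $1-e^{-D}$.*

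*Proof.* Let $\Pi$ be the orthogonal projection onto $E_t(x)$. Given $\tilde{\mathbb E}$, the matrix $M=\tilde{\mathbb E}[x^{\otimes t}(x^{\otimes t})^T]$ is positive semidefinite and has trace $\nu(x)^{2t}$. If $w\perp E_t(x)$, then $\langle w,x^{\otimes t}\rangle^2$ vanishes on $\mathcal S$, so $w^TMw=0$. Therefore $M\preceq\nu(x)^{2t}\,\Pi$.

Let $g'$ be an independent copy of $g$, and put $z=g+ig'$. By Lemma 1(2),
$$\tilde{\mathbb E}\langle g,x\rangle^{2t}\le\tilde{\mathbb E}\big(\langle g,x\rangle^2+\langle g',x\rangle^2\big)^t=(z^{\otimes t})^*Mz^{\otimes t}\le\|\Pi z^{\otimes t}\|^2\,\nu(x)^{2t}.$$
Thus $\Lambda(g)^{2t}\le\|\Pi z^{\otimes t}\|^2$.

We have $\mathbb Ezz^T=0$ and $\mathbb Ezz^*=2I$. By Wick's formula, $\mathbb E[z^{\otimes t}(z^{\otimes t})^*]$ is $2^t$ times the sum of the $t!$ operators that permute the tensor positions. Each of these fixes $E_t(x)$ pointwise. Using (1),
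$$\mathbb E\Lambda(g)^{2t}\le2^t\,t!\,\dim E_t(x)\le(2D)^t.$$
Jensen's inequality gives the first claim. By Lemma 1(3), $\Lambda$ is a seminorm with $\Lambda(g)\le\|g\|$, so it is 1-Lipschitz. Gaussian concentration gives the second claim. ∎

Lemma 2 concerns moments of order $2t$, so the estimator must control a high moment of the loss. Algorithm 1 does this by searching for a low level $\rho$ at which the equation $f(\theta)+s^2=\rho$ nearly holds in the norm $|\cdot|_t$.

> **Algorithm 1: Lifted Least Squares**
>
> 1. **Input:** loss $f(\theta)=\|Y-X\theta\|^2$, degree $t$, tolerance $\epsilon>0$, a point $\theta^0\in\mathcal S$
> 2. Set $\rho_-=0$ and $\rho_+=f(\theta^0)$, and let $\tilde{\mathbb E}$ be evaluation at $(\theta^0,0)$
> 3. **while** $\rho_+-\rho_->\epsilon$ **do**
> 4. &emsp;$\rho=(\rho_-+\rho_+)/2$
> 5. &emsp;Find $\tilde{\mathbb E}'\in\mathcal M_t$ minimizing $\tilde{\mathbb E}'(f+s^2-\rho)^t$ to additive error $\epsilon^t$
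> 6. &emsp;**if** its value is at most $\epsilon^t$ **then** set $\rho_+=\rho$ and $\tilde{\mathbb E}=\tilde{\mathbb E}'$, **else** set $\rho_-=\rho$
> 7. **end while**
> 8. **Output:** $\hat\theta=\tilde{\mathbb E}\theta$

The algorithm does not need the noise level.

**Theorem 1.** *Let $X$ be any matrix, and let $Y=\mu+\sigma g$ with $\mu\in\mathbb R^n$ and $g\sim\mathcal N(0,I_n)$. For every $\theta^*\in\mathcal S$, with probability at least $1-e^{-D}$, the output of Algorithm 1 satisfies*
$$\|X\hat\theta-\mu\|\le\|X\theta^*-\mu\|+6\sigma\sqrt D+\sqrt{2\epsilon}.$$

*Proof.* If $\rho\ge f(\theta^*)$, evaluation at $(\theta^*,\sqrt{\rho-f(\theta^*)})$ has objective value zero, so line 6 accepts $\rho$. Hence $\rho_-\le f(\theta^*)$ throughout. At termination, define
$$h=f+s^2-\rho_+,\qquad c=f(\theta^*)-\rho_++\epsilon.$$
Then $|h|_t\le\epsilon$ and $c\ge0$.

Put $x=X(\theta-\theta^*)$, $v=\mu-X\theta^*$ and $\lambda=\sigma\Lambda(g)$. Expanding $f(\theta)-f(\theta^*)$ gives the polynomial identity
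$$\|x\|^2+s^2+c=h+\epsilon+2\langle v+\sigma g,x\rangle.\tag{2}$$
Take $|\cdot|_t$ of both sides. Lemma 1 and the definition of $\Lambda$ yield $\nu(x)^2\le2\epsilon+2(\|v\|+\lambda)\nu(x)$. Therefore
$$\nu(x)\le2\|v\|+2\lambda+\sqrt{2\epsilon}.\tag{3}$$
Applying $\tilde{\mathbb E}$ directly to (2) gives $\tilde{\mathbb E}(\|x\|^2-2\langle v,x\rangle)\le2\epsilon+2\lambda\nu(x)$. Together with (3),
$$\|X\hat\theta-\mu\|^2\le\tilde{\mathbb E}\|x-v\|^2\le\|v\|^2+2\epsilon+2\lambda\nu(x)\le\big(\|v\|+2\lambda+\sqrt{2\epsilon}\big)^2.$$
By Lemma 2, $2\lambda\le4\sigma\sqrt{2D}\le6\sigma\sqrt D$ with the stated probability. ∎

### 3.1 Low-rank Matrix Regression and Other Polynomial Structures

Counting monomials bounds $D$ for any polynomially parametrized model.

**Lemma 3.** *Let $\mathcal S=\phi(\mathbb R^P)$ for a polynomial map $\phi$ of degree at most $q$. Then one may take*
$$D=e^2\,t\,(1+P/t)^q.$$

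*Proof.* A polynomial of degree $j$ in $\theta$ has degree at most $qj$ in the parameters. For any $z>0$,
$$H(j)\le\binom{P+qj}{qj}\le\frac{(1+z)^{P+qj}}{z^{qj}}\le e^{Pz}(1+1/z)^{qj}.$$
Choose $z=t/P$ and multiply the bounds for $j=a$ and $j=t-a$. ∎

For these structures, Algorithm 1 runs in time $(p+P)^{O(qt)}$. Running times refer to rational inputs. They omit factors polynomial in the input length and in $\log(R/\epsilon)$, where $R$ is any known bound on $\|\theta^*\|$. The radius $R$ does not affect the statistical bounds. Appendix A gives the details.

The $d\times d$ matrices of rank at most $r$ are the image of $(U,V)\mapsto UV^T$, so $P=2rd$ and $q=2$. Lemma 3 gives
$$D=67\,r^2d^2/t\qquad\text{for }t\le rd.\tag{4}$$

**Corollary 1.** *Let $\theta^*$ have rank at most $r$, let $Y=X\theta^*+\sigma g$, and let $t\le rd$. For every design $X$, Algorithm 1 runs in time $d^{O(t)}$ and, with probability at least $1-e^{-rd}$, achieves*
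$$\frac1n\|X(\hat\theta-\theta^*)\|^2=O\!\left(\frac{\sigma^2r^2d^2}{t\,n}+\frac\epsilon n\right).$$

At $t\asymp r^2$ this is the rate of ordinary least squares. At $t\asymp rd$ it is the minimax rate.

Lemma 3 also applies to order-$q$ tensors of CP rank $r$. For fixed $q$ and $t\le rd$, it gives $D=O((rd)^q/t^{q-1})$. The same bound holds for sums of $r$ neurons on $\mathbb R^d$ with a fixed polynomial activation of degree $q$, viewed as linear predictors in the monomials of the input.

## 4 High Dimensional Statistical Estimation

We now turn to error on new data.

**Gaussian Designs with Unknown Covariance.** Here we need a version of RSC that holds for every pseudo-expectation. Its main ingredient bounds a tensor power of a Gaussian matrix between two images of the structure.

**Lemma 4.** *Let $x$ and $x'$ be affine maps into $\mathbb R^m$ and $\mathbb R^n$. Let $\Pi$ and $\Pi'$ be the orthogonal projections onto $E_t(x)$ and $E_t(x')$. Let $W\in\mathbb R^{n\times m}$ have independent standard Gaussian entries, and put $k=\lceil\log(eD/t)\rceil$. Then*
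$$\mathbb E\,\|\Pi'W^{\otimes t}\Pi\|^{1/t}\le\sqrt{ekD}.$$

The logarithmic loss here is of order $1+t^{-1}\log H(t)$ when the bound $H(t)\le(D/t)^t$ is tight. This matters: the loss of $\log H(t)$ that is usual in matrix concentration would cancel the saving in (4).

**Lemma 5 (Lifted RSC).** *Let $x$ be an affine map into $\mathbb R^m$, and let $G\in\mathbb R^{n\times m}$ be standard Gaussian. Suppose $n\ge700\,D\lceil\log(eD/t)\rceil$. With probability at least $1-e^{-n/50}$,*
$$\nu(Gx)\ge\tfrac12\sqrt n\;\nu(x)\qquad\text{for all }\tilde{\mathbb E}\in\mathcal M_t.$$

Both lemmas are proved in Appendix B.

**Theorem 2.** *Let $\Sigma\succeq0$ be arbitrary and let $\theta^*\in\mathcal S$. Let $X_i\sim\mathcal N(0,\Sigma)$ and $\xi_i\sim\mathcal N(0,\sigma^2)$ be independent, and put $Y_i=\langle X_i,\theta^*\rangle+\xi_i$. Suppose $n\ge700\,D\lceil\log(eD/t)\rceil$. With probability at least $1-e^{-D}-e^{-n/50}$, the output of Algorithm 1 satisfies*
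$$\|\hat\theta-\theta^*\|_\Sigma\le12\,\sigma\sqrt{\frac Dn}+3\sqrt{\frac\epsilon n}.$$

*Proof.* Write $X=G\Sigma^{1/2}$ and $x=\Sigma^{1/2}(\theta-\theta^*)$, so that $Gx=X(\theta-\theta^*)$. Condition on $X$ and apply (3) with $v=0$. By Lemma 2,
$$\nu(Gx)\le6\sigma\sqrt D+\sqrt{2\epsilon}$$
with probability at least $1-e^{-D}$. The event in Lemma 5 covers all of $\mathcal M_t$, including the functional returned by the algorithm. On both events,
$$\|\hat\theta-\theta^*\|_\Sigma=\|\tilde{\mathbb E}x\|\le\nu(x)\le\frac2{\sqrt n}\nu(Gx).\qquad∎$$

For matrices of rank $r$, Theorem 2 needs $n=O\big((r^2d^2/t)\log(erd/t)\big)$ samples, independently of $\Sigma$. If $\Sigma\succ0$, one hard thresholding step gives an estimate of rank $r$. Indeed, the best rank-$r$ approximation $\hat\theta_r$ of $\hat\theta$ satisfies
$$\|\hat\theta_r-\theta^*\|_F\le2\|\hat\theta-\theta^*\|_F=O\!\left(\sqrt{\frac{\sigma^2r^2d^2/t+\epsilon}{\lambda_{\min}(\Sigma)\,n}}\right).$$
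When $\sigma=0$, this recovers $\theta^*$ to any desired accuracy.

**General Losses and Arbitrary Distributions.** Now let $(X_i,Y_i)$, $i\le2n$, be independent draws from any distribution. Let $\ell(\cdot,y)$ be convex and $L$-Lipschitz for each $y$, with $\mathbb E|\ell(0,Y_1)|<\infty$. Examples are the logistic, hinge, absolute and Huber losses. Assume $0\in\mathcal S$ and fix $B>0$.

To predict at a new point $X_0$, choose $J$ uniformly from $\{n+1,\dots,2n\}$ and replace $X_J$ by $X_0$. Put $x(\theta)=(\langle X_i,\theta\rangle)_{i\le2n}$ and form the convex set
$$K=\big\{\tilde{\mathbb E}x:\ \tilde{\mathbb E}\in\mathcal M_t,\ \tilde{\mathbb E}\|x\|^{2t}\le(2nB^2)^t\big\}.$$
Let $\hat v$ minimize $\frac1n\sum_{i\le n}\ell(v_i,Y_i)$ over $v\in K$, to accuracy $\epsilon$. Predict $\hat F(X_0)=\hat v_J$. Each prediction requires one convex program over $\mathcal M_t$.

**Theorem 3.** *Let $(X_0,Y_0)$ be an independent draw from the same distribution. For every $\theta^*\in\mathcal S$ such that $|\langle X_0,\theta^*\rangle|\le B$ almost surely,*
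$$\mathbb E\,\ell(\hat F(X_0),Y_0)\le\mathbb E\,\ell(\langle X_0,\theta^*\rangle,Y_0)+6LB\sqrt{\frac Dn}+\epsilon.$$

The proof is in Appendix B. The bound involves only the size of the predictions of $\theta^*$. The norms of $\theta^*$ and of the covariates can be arbitrarily large, and no model is assumed for the labels.

## 5 Lower Bounds for Low-degree Methods

We compare our tradeoff with the power of low-degree polynomials. Polynomials of degree $t$ are a standard proxy for algorithms running in time $\exp(\tilde\Theta(t))$ [22, 23]. That correspondence is conjectural. The theorem in this section is an unconditional statement about polynomials.

Draw a unit vector $\omega\in\mathcal S$ and choose a scale $b$ in one of two ways. In both cases $d\ge2$.

- **Matrices.** Let $\omega=UV^T/\sqrt r$, where $U,V$ are independent uniformly random $d\times r$ matrices with orthonormal columns. Put $b=d$.
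- **Tensors.** Let $\omega=u_1\otimes\dots\otimes u_q$, where $q\ge2$ and the $u_i$ are independent uniform unit vectors in $\mathbb R^d$. Put $b=d^{q/2}$.

Under the planted law $\mathbb P_1$, the $n$ samples follow the model of Theorem 2 with
$$\Sigma=\big(I+\tfrac b2\omega\omega^T\big)^{-1},\qquad\theta^*=\tfrac{\sqrt b}2\,\omega,\qquad\sigma^2=\tfrac12 .$$
The signal variance $\|\theta^*\|_\Sigma^2=b/(2b+4)$ is at least $1/4$. The condition number is $1+b/2$, which for matrices is only $O(d)$. Under the null law $\mathbb P_0$, all entries of $X$ and $Y$ are independent standard Gaussians.

**Theorem 4.** *Put*
$$\zeta=\frac{36\,(n+t)(r^2+t)}{r^2d^2}\ \text{ for matrices},\qquad\zeta=\frac{4\,(n+t)\,t^{q-1}}{d^q}\ \text{ for tensors}.$$
*If $\zeta<1$, every polynomial $h$ of degree at most $t$ in $(X,Y)$ satisfies*
$$\big(\mathbb E_{\mathbb P_1}h-\mathbb E_{\mathbb P_0}h\big)^2\le\frac\zeta{1-\zeta}\,\operatorname{Var}_{\mathbb P_0}h.$$

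The proof is in Appendix C.

For matrices, $\zeta\to0$ whenever $t=o(rd)$ and $n=o(\min\{d^2,r^2d^2/t\})$. Ordinary least squares attains the first term in this minimum. Algorithm 1 attains the second, up to a logarithm. For rank-one tensors of fixed order, the threshold $d^q/t^{q-1}$ likewise agrees with Lemma 3.

Estimation is at least as hard as this testing problem, in both of our regression settings.

**Random design.** Suppose half of the samples give an estimate with $\|\hat\theta-\theta^*\|_\Sigma\le\frac12\|\theta^*\|_\Sigma$ under $\mathbb P_1$. On the other half, $\langle X_i,\hat\theta\rangle$ has correlation bounded below by a constant with $Y_i$. Under $\mathbb P_0$ the two are independent.

**Fixed design.** Draw a fresh $g\sim\mathcal N(0,I_n)$ and run the estimator on $(X,Y+g)$ to obtain fitted values $\hat\mu$. If $\|\hat\mu-X\theta^*\|=o(\sqrt n)$ under $\mathbb P_1$, then $\langle\hat\mu,Y-g\rangle/\|\hat\mu\|$ is of order $\sqrt n$ with high probability. Under $\mathbb P_0$, the vector $Y-g$ is independent of $(X,Y+g)$. The same statistic is then $\mathcal N(0,2)$ whenever $\hat\mu\ne0$.

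## 6 Discussion and Conclusions

Low rank saves samples under every design, and a polynomial part of the saving is available in subexponential time. In the range $r^2\le t\le rd$, the number of samples multiplied by the logarithm of the running time is $\tilde O(r^2d^2)$. The analysis uses nothing about the structure except its Hilbert function. It thus gives one answer to the request in [1] for a unified treatment of general structures.

The results have limits. Optimality is proved for low-degree polynomials, and remains conjectural for general algorithms. A polynomial saving over least squares takes our method superpolynomial time, which Theorem 4 suggests is unavoidable. The Hilbert function also gives no saving for $s^*$-sparse vectors when $t\le s^*$, since no nonzero polynomial of that degree vanishes on all of them.

It would be useful to remove the logarithm from Theorem 2 and to extend that theorem to sub-Gaussian covariates. Another question is whether a first-order iteration in the lifted space can replace the semidefinite program.

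## A Proofs for Sections 2 and 3

**Proof of Lemma 1.** Every nonnegative univariate polynomial or binary form is a sum of squares.

(1) For $0<\tau<1$, convexity shows that
$$\tau^{1-t}a^t+(1-\tau)^{1-t}b^t-(a+b)^t$$
is a nonnegative form in $(a,b)$. After substituting the polynomials $a$ and $b$, it is a sum of squares of polynomials of degree at most $t$. Apply $\tilde{\mathbb E}$ and take the infimum over $\tau$ to get the triangle inequality. For the second claim, argue in the same way with $a^t-c^t-tc^{t-1}(a-c)$, where $c=\tilde{\mathbb E}a$.

(2) By the binomial theorem, $(a+b)^t-a^t$ is a sum of squares.

(3) The polynomials
$$\frac{\|x\|^2}{\tau}+\frac{\|x'\|^2}{1-\tau}-\|x+x'\|^2,\qquad \|A\|^2\|x\|^2-\|Ax\|^2$$
are sums of squares. Apply parts (1) and (2), and optimize over $\tau$.

(4) The first inequality follows from $\tilde{\mathbb E}\|x-\tilde{\mathbb E}x\|^2\ge0$, and the second from part (1). For scalar $x$, the inequality $\tilde{\mathbb E}(x^t-\tilde{\mathbb E}x^t)^2\ge0$ gives $|x|_t\le\nu(x)$. ∎

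**Running time.** Let $\mathcal S=\phi(\mathbb R^P)$, where $\phi$ has degree $q$ and rational coefficients. The polynomials of degree at most $2t$ that vanish on $\mathcal S\times\mathbb R$ form the kernel of the linear map $h\mapsto h(\phi(w),s)$. Gaussian elimination computes this kernel in time $(p+P)^{O(qt)}$.

Consider the functional $h\mapsto\mathbb Eh(\phi(w),s)$ with $(w,s)$ standard Gaussian. It is a rational point of $\mathcal M_t$, and its moment matrix is positive definite modulo the vanishing polynomials. It is therefore the centre of a relative ball in $\mathcal M_t$ whose radius has bit length polynomial in the size of the program.

Intersect $\mathcal M_t$ with an outer ball that contains this inner ball and all evaluations with $\|\theta\|\le R$ and $s^2\le f(\theta^0)$. Our proofs use the feasibility of these evaluations only. Given a centre and inner and outer radii, the ellipsoid method returns an exactly feasible, $\epsilon^t$-optimal point in polynomial time [24]. The number of bisection steps is logarithmic in $f(\theta^0)/\epsilon$.

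The program in Theorem 3 is handled in the same way, given an oracle for the loss. A strictly feasible centre is obtained by mixing the Gaussian functional with evaluation at zero.

## B Proofs for Section 4

**Proof of Lemma 4.** We bound a trace moment one Wick pairing at a time, as in Buchholz's proof of the operator Khintchine inequality [25].

We first record a bound on contractions. Let $F$ be a subspace of a Euclidean space $V$, with orthonormal basis $(f_i)$. On $F\otimes V$, the contraction $u\otimes v\mapsto\langle u,v\rangle$ is the inner product with $\sum_if_i\otimes f_i$. Its norm is therefore $\sqrt{\dim F}$, and this remains true after tensoring with an identity.

Now $E_t(x)\subseteq E_c(x)\otimes(\mathbb R^m)^{\otimes(t-c)}$ for any choice of $c$ tensor positions. With (1), this gives the following fact.

> $(\ast)$ On $E_t(x)$ tensored with auxiliary spaces, contracting $c$ of the $t$ positions against $c$ other tensor factors has norm at most $\sqrt{H(c)}$. The other factors may be auxiliary, or may be among the remaining positions. The same holds for $x'$.

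Let $T=\Pi'W^{\otimes t}\Pi$. The expression $\operatorname{tr}(T^TT)^k$ has $2k$ blocks, each equal to $T$ or $T^T$ and each containing $t$ copies of $W$. By Wick's formula, its expectation is a sum over the perfect matchings of these $2kt$ copies. There are $(2kt-1)!!\le(kt)^{kt}$ matchings. In the term of a matching, the two copies in each pair are replaced by the same matrix unit $e_ie_l^T$, and the index $(i,l)$ is summed.

Fix a matching and read the blocks from right to left. Whenever exactly one member of a pair has been read, keep the index of that pair in an auxiliary register $\mathbb R^n\otimes\mathbb R^m$. There are no registers at the beginning or at the end. The term is thus the trace, over $E_t(x)$, of a product of $2k$ operators, one for each block.

Consider a block $T$. Suppose that $a$ of its copies open a pair, $b$ close a pair, and $2j$ are paired within the block, so $a+b+2j=t$. Up to permutations of tensor factors, its operator acts in three steps.

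1. It contracts $b$ input positions with the $\mathbb R^m$ halves of the registers being closed. It also contracts the $j$ internal pairs of input positions. By $(\ast)$, this has norm at most $\sqrt{H(b+j)}$.
2. It moves the other $a$ input positions into the $\mathbb R^m$ halves of the new registers. It moves the $\mathbb R^n$ halves of the closed registers into output positions. This is an isometry.
3. It inserts $\sum_ie_i\otimes e_i$ between each of $a$ output positions and the $\mathbb R^n$ half of its new register, and in each of the $j$ internal pairs of output positions. It then applies $\Pi'$. This is the adjoint of a contraction of $a+j$ positions of $E_t(x')$, so by $(\ast)$ its norm is at most $\sqrt{H(a+j)}$.

Since $(a+j)+(b+j)=t$, Definition 1 bounds the norm of the block by $(D/t)^{t/2}$. A block $T^T$ is treated in the same way, with $x$ and $x'$ exchanged. Each matching therefore contributes at most $H(t)(D/t)^{kt}$ in absolute value. Hence
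$$\mathbb E\|T\|^{2k}\le\mathbb E\operatorname{tr}(T^TT)^k\le(kt)^{kt}(D/t)^{(k+1)t}.$$
By Jensen's inequality and $k\ge\log(D/t)$,
$$\mathbb E\|T\|^{1/t}\le\sqrt{kD}\,(D/t)^{1/(2k)}\le\sqrt{ekD}.\qquad∎$$

**Proof of Lemma 5.** In the notation of Lemma 4, the polynomials $\langle x',Wx\rangle^t$ and $\langle x'^{\otimes t},\Pi'W^{\otimes t}\Pi x^{\otimes t}\rangle$ agree on $\mathcal S$. They therefore have the same pseudo-expectation. Cauchy–Schwarz for the positive semidefinite form $(h,h')\mapsto\tilde{\mathbb E}hh'$ gives
$$|\langle x',Wx\rangle|_t\le\|\Pi'W^{\otimes t}\Pi\|^{1/t}\,\nu(x')\,\nu(x).\tag{5}$$

For $Z\in\mathbb R^{m\times m}$, let $N(Z)$ be the least nonnegative number such that
$$|x^TZx|_t\le N(Z)\,\nu(x)^2\qquad\text{for all }\tilde{\mathbb E}\in\mathcal M_t.$$
By (5), $N(Z)\le\|Z\|$. By Lemma 1(1), $N$ is a seminorm. Put $\eta=\frac1n\mathbb EN(G^TG-nI)$, which is finite.

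Let $G'$ be an independent copy of $G$. The matrices $U=(G+G')/\sqrt2$ and $W=(G-G')/\sqrt2$ are independent and standard Gaussian. They satisfy $\|Gx\|^2-\|G'x\|^2=2\langle Ux,Wx\rangle$. By Jensen's inequality,
$$n\eta\le\mathbb EN(G^TG-G'^TG')=2\,\mathbb EN(U^TW).$$

Fix $U$. Lemma 1(1) gives $\nu(Ux)^2\le(n+N(U^TU-nI))\,\nu(x)^2$. Apply (5) and Lemma 4 to the affine map $x'=Ux$. This yields
$$\mathbb E_WN(U^TW)\le\sqrt{ekD}\,\big(n+N(U^TU-nI)\big)^{1/2}.$$
Averaging over $U$, we obtain
$$\eta\le u\sqrt{1+\eta},\qquad u=2\sqrt{ekD/n}.$$
Since $n\ge700kD$, we have $u\le1/8$, and hence $\eta\le2u\le1/4$. By Markov's inequality, $N(G^TG-nI)\le n/2$ with probability at least $1/2$. On this event, Lemma 1(1) gives $\nu(Gx)^2\ge\frac n2\nu(x)^2$ for all $\tilde{\mathbb E}$.

It remains to improve the probability. Let $\Phi(G)$ be the infimum of $\nu(Gx)/\nu(x)$ over all $\tilde{\mathbb E}$ with $\nu(x)>0$. If there is no such functional, the lemma is trivial. By Lemma 1(3), $\Phi$ is 1-Lipschitz in the Frobenius norm. We have shown that it has a median of at least $\sqrt{n/2}$. Gaussian concentration about the median [26] gives
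$$\Pr\big[\Phi(G)<\tfrac12\sqrt n\big]\le\exp\!\Big(-\tfrac n2\big(\tfrac1{\sqrt2}-\tfrac12\big)^2\Big)\le e^{-n/50}.\qquad∎$$

**Proof of Theorem 3.** Replace the $J$-th sample by $(X_0,Y_0)$. The resulting $2n$ samples are i.i.d. and independent of $J$. Let $\mathcal L_1(v)$ and $\mathcal L_2(v)$ be the averages of $\ell(v_i,Y_i)$ over the first and second halves. The expected loss of the predictor equals $\mathbb E\mathcal L_2(\hat v)$.

Evaluation at $\theta^*$ shows that $x(\theta^*)\in K$, so $\mathcal L_1(\hat v)\le\mathcal L_1(x(\theta^*))+\epsilon$. The excess risk is therefore at most
$$\epsilon+\mathbb E\sup_{v\in K}\big(\mathcal L_2(v)-\mathcal L_1(v)\big).$$

Exchanging samples $i$ and $n+i$ preserves their joint law and exchanges the corresponding coordinates of $K$. With independent random signs $\varepsilon_i$, the expected supremum thus equals
$$\mathbb E\sup_{v\in K}\frac1n\sum_{i\le n}\varepsilon_i\big(\ell(v_{n+i},Y_{n+i})-\ell(v_i,Y_i)\big).$$
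Bound this by the sum of the suprema for the two halves, and condition on the data. The contraction principle removes the loss at the price of a factor $L$. Replacing the signs by standard Gaussians costs a factor $\sqrt{\pi/2}$ [26].

Let $\bar x$ be either half of $x$. Every functional in the definition of $K$ has $\nu(\bar x)\le\nu(x)\le B\sqrt{2n}$. Lemma 1(4) gives
$$\langle g,\tilde{\mathbb E}\bar x\rangle\le\nu(\langle g,\bar x\rangle)\le\Lambda(g)\,B\sqrt{2n}.$$
By Lemma 2, the right side has mean at most $2B\sqrt{nD}$. The expected supremum is therefore at most
$$2\cdot\frac Ln\sqrt{\frac\pi2}\cdot2B\sqrt{nD}\le6LB\sqrt{\frac Dn}.\qquad∎$$

## C Proofs for Section 5

We use the following formula for the spiked Wishart model [23]. Let $v$ be a random vector of fixed norm less than one. Under $\mathbb P_1$, draw $n$ independent samples from $\mathcal N(0,I-vv^T)$, all with the same $v$. Under $\mathbb P_0$, draw them from $\mathcal N(0,I)$. Project the likelihood ratio in $L^2(\mathbb P_0)$ onto the polynomials of degree at most $t$. The squared norm of this projection is
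$$\sum_{j=0}^{t/2}c_j\,\mathbb E\langle v,v'\rangle^{2j},\qquad c_j=\frac{n(n+2)\cdots(n+2j-2)}{2^jj!},\tag{6}$$
where $v'$ is an independent copy of $v$ and $c_0=1$.

**Proof of Theorem 4.** Given $\omega$, put $a=\sqrt b\,\langle X_i,\omega\rangle$. The density of $(X_i,Y_i)$ is proportional to
$$\exp\!\Big(-\tfrac12\big[\|X_i\|^2+\tfrac12a^2+2(Y_i-\tfrac a2)^2\big]\Big)=\exp\!\Big(-\tfrac12\big[\|X_i\|^2+Y_i^2+(a-Y_i)^2\big]\Big).$$
Its precision matrix is $I+ww^T$ with $w=(\sqrt b\,\omega,-1)$. Its covariance is therefore $I-vv^T$ with $v=w/\sqrt{b+2}$. By Cauchy–Schwarz in $L^2(\mathbb P_0)$, it suffices to show that the $j$-th term of (6) is at most $\zeta^j$ for $1\le j\le t/2$.

Let $\gamma=\langle\omega,\omega'\rangle$, so that $|\langle v,v'\rangle|\le|\gamma|+1/b$. Suppose that some $\tau\ge b^{-2}$ satisfies
$$\mathbb E\gamma^{2j}\le2^jj!\,\tau^j\qquad(2j\le t).\tag{7}$$
Then $\mathbb E\langle v,v'\rangle^{2j}\le2^jj!\,(4\tau)^j$. Since $c_j\le(n+t)^j/(2^jj!)$, the $j$-th term of (6) is at most $(4(n+t)\tau)^j$. It remains to prove (7) with $4(n+t)\tau=\zeta$.

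*Tensors.* Independent uniform unit vectors satisfy $\mathbb E\langle u,u'\rangle^{2j}\le(2j-1)!!/d^j$. Also $(2j-1)!!\le\min\{2^jj!,\,t^j\}$. Multiplying over the $q$ factors proves (7) with $\tau=t^{q-1}/d^q$.

*Matrices.* Here $r\gamma=\langle U^TU',V^TV'\rangle$. Realize $U'$ through the polar decomposition $G=U'Q$ of a standard Gaussian $d\times r$ matrix. The factor $Q=(G^TG)^{1/2}$ is independent of $U'$, and orthogonal invariance gives $\mathbb EQ=cI$ for some $c>0$. We have
$$\mathbb E\operatorname{tr}Q^2=dr,\qquad\mathbb E\operatorname{tr}Q^4=dr(d+r+1)\le3d^2r.$$
By Hölder's inequality,
$$rc=\mathbb E\operatorname{tr}Q\ge\frac{(dr)^{3/2}}{(3d^2r)^{1/2}}=r\sqrt{d/3}.$$

Realize $V'$ in the same way from an independent Gaussian matrix $G'$. Then
$$c^2r\gamma=\mathbb E\big[\langle U^TG,V^TG'\rangle\ \big|\ U,V,U',V'\big].$$
The matrices $U^TG$ and $V^TG'$ are independent standard Gaussian $r\times r$ matrices. Conditional Jensen's inequality gives
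$$(c^2r)^{2j}\,\mathbb E\gamma^{2j}\le(2j-1)!!\prod_{i=0}^{j-1}(r^2+2i)\le2^jj!\,(r^2+t)^j.$$
Since $c^2\ge d/3$, this proves (7) with $\tau=9(r^2+t)/(r^2d^2)$.

In both cases $\tau\ge b^{-2}$ and $4(n+t)\tau=\zeta$. Summing $\zeta^j$ over $j\ge1$ completes the proof. ∎
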